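# How Much Can a Minibatch Help? Sharp Comparisons of SGD Learning Curves at Fixed Compute

Claude

*Autonomous unpublished manuscript*

## Abstract

Small batches are widely thought to make the best use of a sample budget in stochastic gradient descent (SGD). We ask by how much batch size $m$ can beat batch size one on the same least squares problem, when both use the same number of samples and a tuned constant learning rate. For Gaussian features, the largest possible ratio of test losses, over all covariances, targets and budgets, is $\frac14\log m+O(1)$. With label noise, the largest ratio of excess losses is $(\frac14+o(1))\log^2 m$. The ratio is at most $1+o(1)$ whenever the average logarithmic decrease of the loss per step tends to zero, as it does for power law learning curves. For arbitrary features, batch size one is exactly optimal for the asymptotic rate per sample and for Poisson distributed budgets. At a fixed budget, however, non-Gaussian features allow an unbounded ratio, already in two dimensions with $m=2$.

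## 1 Introduction

A budget of $C=tm$ samples can be spent on many noisy steps or on a few accurate ones. Bordelon & Pehlevan (2022) studied this choice with an exact formula for the expected test loss on Gaussian features. At a fixed learning rate they found that intermediate batch sizes can be best. With a tuned learning rate they found $m=1$ to be optimal for isotropic features. They reached the same conclusion heuristically for general spectra, by optimizing a lower bound on the loss.

The exact curves give a reason for doubt. A large batch step with learning rate $\eta$ multiplies the loss in a mode of variance $\lambda$ by about $(1-\eta\lambda)^2$. Using the same samples one at a time with rate $\eta/m$ multiplies it by about $e^{-2\eta\lambda}$, which is worse for $0<\eta\lambda\le1$. Over $t$ steps the discrepancy is exponential. A higher single-sample learning rate repairs that mode, but it adds noise to all the others and may destabilize them. It is not clear that one retuned rate can serve the whole spectrum.

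In this paper we determine how large the advantage of a minibatch can be.

### 1.1 Our Contributions

- For Gaussian features we bound the advantage by a function of the average decay rate of the loss. The bound is uniform in the spectrum, target, dimension and budget, and needs no stability assumption (Theorem 1).
- We find the worst case, with its leading constant, both with and without label noise (Theorem 2).
- For arbitrary features we give a rule for transferring a learning rate to a smaller batch. It shows that the tuned asymptotic rate per sample is monotone in $m$ (Theorem 3).
- We show that the fixed budget bound fails for non-Gaussian features, even at stable learning rates (Theorem 4).

## 2 Related Work

Besides Bordelon & Pehlevan (2022), the closest work is that of Ma et al. (2018). They bound the convergence rate under interpolation in terms of the extreme eigenvalues and the largest feature norm, and show that their bound is best per sample at $m=1$. Jain et al. (2018) prove nearly linear parallel speedups up to a critical batch size. McCandlish et al. (2018) and Zhang et al. (2019) describe the same saturation in simplified noise models. These results compare guarantees or approximations. Knowing a rate up to a constant factor leaves an exponentially large uncertainty in the loss, so they do not control the ratio studied here.

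More recent analyses are asymptotic in the budget. Bordelon & Mori (2026) optimize learning rate and batch schedules for power law spectra in a continuous time approximation. Colomban et al. (2026) show, for discretely distributed features, that below a critical batch size the optimal asymptotic risk depends only on the number of samples. Our comparison holds on each problem at each finite budget. Comparisons of this kind between SGD, gradient descent and ridge regression were developed by Zou et al. (2021) and Wu et al. (2025).

Several of our tools are established. We use the second moment operator of SGD (Défossez & Bach, 2015), the renewal and generating function descriptions of the loss (Paquette et al., 2021; Velikanov et al., 2023), and the eigenvector formula for a rank one perturbation (Golub, 1973). Our transfer rule deforms the linear scaling rule of Goyal et al. (2017). Simple learning rate choices are known to be statistically suboptimal for the last iterate (Ge et al., 2019), and our examples for Theorem 2 exploit a similar conflict between bias and variance. The main work lies in proving that no Gaussian problem does worse.

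## 3 Problem Definition and Setup

Let $\boldsymbol\psi\in\mathbb R^N$ be a feature vector and $y$ a label, both with finite fourth moments. Write $\boldsymbol\Sigma=\langle\boldsymbol\psi\boldsymbol\psi^\top\rangle$ and $y=\mathbf w^*\cdot\boldsymbol\psi+y_\perp$, where $\langle y_\perp\boldsymbol\psi\rangle=0$. The eigenvalues of $\boldsymbol\Sigma$ are $\lambda_k$, and $v_k$ are the coordinates of $\mathbf w^*$ in its eigenbasis. Starting from $\mathbf w_0=0$, SGD uses $m$ fresh samples per step:
$$\mathbf w_{j+1}=\mathbf w_j-\frac\eta m\sum_{i=1}^m\boldsymbol\psi_{j,i}\,(\mathbf w_j\cdot\boldsymbol\psi_{j,i}-y_{j,i}).$$
The expected excess test loss is
$$L_t(\eta,m)=\big\langle(\mathbf w_t-\mathbf w^*)^\top\boldsymbol\Sigma(\mathbf w_t-\mathbf w^*)\big\rangle .$$
We assume $L_0>0$. For $m\ge2$ and $t\ge1$, the *gain* of a minibatch run is
$$G_t(\eta,m)=\frac{\inf_{\gamma\in\mathbb R}L_{tm}(\gamma,1)}{L_t(\eta,m)} .$$
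Its supremum over $\eta$ is the ratio of the two tuned losses.

A problem is *Gaussian* if $\boldsymbol\psi\sim\mathcal N(0,\boldsymbol\Sigma)$ and $y_\perp$ is independent centered noise of variance $\sigma^2$. Then $L_t=B_t+\sigma^2W_t$, where $B_t$ is the loss of the noise free problem. We define the *mean decay rate* of the minibatch run as
$$\ell=\max\Big\{0,\ \frac1t\log\frac{B_0}{B_t}\Big\}.$$
Throughout, $K$ denotes an absolute constant which may change from line to line.

## 4 Comparing Learning Curves Across Batch Sizes

### 4.1 Gaussian Features at a Fixed Budget

**Theorem 1.** *For every Gaussian problem and all $m\ge2$, $t\ge1$ and $\eta$, we have $\ell\le\log(1+m/2)$ and*

*(a) $G_t(\eta,m)\le\ell/4+K$ if $\sigma=0$;*

*(b) $G_t(\eta,m)\le(\ell/2+K)^2$ for every $\sigma$;*

*(c) $G_t(\eta,m)\le1+K\big(\ell+t^{-1}\log^2t\big)$ for every $\sigma$, if $\ell\le1$.*

*Proof sketch.* The full argument is in Appendix B. The single-sample dynamics are dominated by an affine function of the minibatch dynamics. By retuning the learning rate, we make this domination lossless on a window of decay rates around $\ell$. Faster components are negligible.

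Slower modes are the difficulty. Gaussian gradient noise reaches every mode, so the small value of $B_t$ itself forces the slow modes to be very weakly coupled. Error then passes through a slow mode essentially at most once, and those contributions can be compared directly. ∎

We note three features of this result.

- The single-sample rate is explicit. It is $\eta/m$ for slow decay, $\eta/(1+(m-1)e^{-4\ell/7})$ for intermediate decay, and $(\ell/2+2)\eta/m$ for fast decay.
- A large gain requires the noise free loss to fall by a large factor per step, on average.
- Batch size one is special, since merely halving a batch can be disastrous. Take eigenvalues $(1,X)$ with $X$ a large integer, $\mathbf w^*=(1,0)$, $\sigma=0$ and a budget of $2X^3$. One step with $\eta=1$ has loss $(2+X^2)/(2X^3)\to0$. Two steps have loss at least $(1-\eta)^4+\eta^2(1-\eta X)^2/X$, whose infimum over $\eta$ tends to $L_0=1$.

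#### 4.1.1 Special Case 1: Power Law Learning Curves

Suppose $B_t\ge t^{-\beta}B_0$ for a fixed $\beta$. Then $\ell\le\beta t^{-1}\log t$, and Theorem 1(c) gives
$$G_t(\eta,m)\le1+O(t^{-1}\log^2t)$$
uniformly in $m$. The benefit of an intermediate batch size, seen at a fixed learning rate, therefore vanishes asymptotically after retuning. This includes any benefit in the prefactor of the power law.

#### 4.1.2 Special Case 2: One Spike Above a Flat Bulk

The extreme problems have one strong feature, which carries the target, and many weak features, which collect gradient noise.

**Theorem 2.** *Take the supremum over Gaussian problems, $t$ and $\eta$. As $m\to\infty$,*
$$\sup_{\sigma=0}G_t(\eta,m)=\tfrac14\log m+O(1),\qquad \sup_{\sigma\ge0}G_t(\eta,m)=\big(\tfrac14+o(1)\big)\log^2m .$$
*There are also noise free Gaussian problems on which tuned single-sample SGD needs at least $(\frac14-o(1))\,m\log m$ samples to match one step on $m$ samples.*

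The proof is in Appendix C. One large batch step removes the spike. To match it, single-sample SGD must exceed the linearly scaled rate by a factor $r\approx\frac12\log m$. This multiplies the gradient noise left in the bulk by $r/2$, and the label noise left there by $r^2$.

### 4.2 Arbitrary Features: Asymptotic Rates and Random Budgets

Define $\rho(\eta,m)=\limsup_tL_t(\eta,m)^{1/t}$ and $\rho_m=\inf_\eta\rho(\eta,m)\in[0,1]$. The tuned contraction factor per sample is $\rho_m^{1/m}$.

**Theorem 3.** *Consider any problem. Let $m'<m$, $\kappa=m/m'$, $s\in[0,1]$ and $\theta_s=1/(1+(\kappa-1)s)$. For all $\eta$ and $n$,*
$$L_n(\theta_s\eta,m')\le(\kappa\theta_s^2)^n\sum_{j=0}^n\binom nj\big((\kappa-1)s^2\big)^{n-j}L_j(\eta,m).\tag{1}$$
*Consequently:*

*(a) $(1/\rho_m-1)/m$ is nonincreasing in $m$, with $1/0=\infty$, and $\rho_m^{1/m}$ is nondecreasing in $m$.*

*(b) If $J_m$ is Poisson with mean $C/m$, then $\langle L_{J_m}(m\gamma,m)\rangle$ is nondecreasing in $m$ for every $\gamma$.*

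See Appendix D for the proof.

- Part (a) comes with a rule. If batch size $m$ contracts by $\rho\le 1$ per step at learning rate $\eta$, then batch size one does at least as well per sample at $\gamma=\eta/(1+(m-1)\rho)$.
- The first inequality in (a) is sharp. Noise free isotropic Gaussian features have $\rho_m=(N+1)/(m+N+1)$, so that $(1/\rho_m-1)/m$ is constant.
- By (b), the gains of Theorem 2 disappear when the number of steps is Poisson distributed.

### 4.3 Non-Gaussian Features at a Fixed Budget

**Theorem 4.** *Fix $m\ge2$ and $t\ge1$. There are noise free problems in $\mathbb R^2$, with $\boldsymbol\psi$ taking two values, of each of the following kinds.*

*(a) For any given $\epsilon>0$: $\boldsymbol\Sigma=\mathbf I$, $L_t(1,m)\le\epsilon L_0$ and $\inf_\gamma L_{tm}(\gamma,1)\ge(1-\epsilon)L_0$.*

*(b) The curve $j\mapsto L_j(1,m)$ decreases geometrically to zero, and $G_t(1,m)\ge\frac12(601/600)^t$.*

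In these examples (Appendix E), noise does not pass between the two modes. A fragile mode can therefore stay hidden from the minibatch run while still restricting the single-sample learning rate. Gaussian mode coupling rules this out.

## 5 Conclusion

With a tuned constant learning rate, batch size one has the best asymptotic rate per sample on every least squares problem. At a fixed budget it can lose. For Gaussian features the largest possible loss is logarithmic in $m$, and for general features it is unbounded. Our results concern the expected loss of the last iterate without momentum or schedules, and we have not optimized the constant $K$. It would be interesting to know which conditions on the fourth moments provide enough mode coupling for Theorem 1.

## Appendix A: An Identity Relating Two Batch Sizes

For $\kappa>1$ and $s\in[0,1]$, put
$$\theta_s=\frac1{1+(\kappa-1)s},\qquad\chi_s(\mu)=\kappa\theta_s^2\big[(\kappa-1)s^2+\mu\big].$$
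For a square matrix $\mathbf D$, let $\mathbf D_s=(1-\theta_s)\mathbf I+\theta_s\mathbf D=\theta_s[(\kappa-1)s\mathbf I+\mathbf D]$. Expanding and cancelling cross terms gives
$$\mathbf D_s\mathbf C\mathbf D_s^\top+(\kappa-1)\theta_s^2(s\mathbf I-\mathbf D)\mathbf C(s\mathbf I-\mathbf D)^\top=\kappa\theta_s^2\big[(\kappa-1)s^2\mathbf C+\mathbf D\mathbf C\mathbf D^\top\big].\tag{2}$$

The weighted harmonic–geometric mean inequality gives $\chi_s(s)=\kappa s/(1+(\kappa-1)s)\le s^{1/\kappa}$. Also $\chi_s(s^2)=\chi_s(s)^2$. Since $\chi_s$ is affine and $\mu^{1/\kappa}$ is concave,
$$\chi_s(\mu)\le\mu^{1/\kappa}\qquad(s^2\le\mu\le s).\tag{3}$$

Finally, let $E(d)=\chi_s^{-1}(d^{1/\kappa})$, which is increasing. The function $d-E(d)$ is convex, is nonpositive on $[s^2,s]$, and equals $\frac{\kappa-1}\kappa(1-s)^2$ at $d=1$. Hence
$$E(d)\ge\min(d,s),\qquad E(d)\ge d-(1-s)^2\qquad(s^2\le d\le1).\tag{4}$$

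## Appendix B: Proof of Theorem 1

### B.1 Mode Systems

A *mode system* is a finite list of nonnegative triples $(p_k,d_k,\nu_k)$. Define
$$\mathbf M=\operatorname{diag}(\mathbf d)+\boldsymbol\nu\mathbf 1^\top,\quad B_j=\mathbf 1^\top\mathbf M^j\mathbf p,\quad u_j=\mathbf 1^\top\mathbf M^{j-1}\boldsymbol\nu,\quad W_t=\sum_{j=1}^tu_j .$$
All these quantities are nondecreasing in each parameter. Expanding the powers of $\mathbf M$ gives identities of formal power series:
$$R(z):=1+\sum_{j\ge1}u_jz^j=\frac1{1-U(z)},\qquad\sum_{j\ge0}B_jz^j=V(z)R(z),\tag{5}$$
where
$$V(z)=\sum_k\frac{p_k}{1-d_kz},\qquad U(z)=\sum_k\frac{\nu_kz}{1-d_kz}.$$

Theorems 1 and 4 of Bordelon & Pehlevan (2022), written in terms of the loss in each mode, state that a Gaussian problem has $L_t(\eta,m)=B_t+\sigma^2W_t$ for the system
$$p_k=\lambda_kv_k^2,\qquad\nu_k=x_k^2/m,\qquad d_k=(1-x_k)^2+\nu_k,\qquad x_k=\eta\lambda_k .$$

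Put $a_k=\sqrt{\nu_k}$ and $\mathbf A=\operatorname{diag}(\mathbf d)+\mathbf a\mathbf a^\top$. Let $\mu_*$ be the largest eigenvalue of $\mathbf A$, and let $\omega$ be its spectral measure at $\mathbf a$. Then $u_j=\mathbf a^\top\mathbf A^{j-1}\mathbf a=\int\mu^{j-1}d\omega$. The measure $\omega$ lives on $[0,\mu_*]$ and has mass $\sum_k\nu_k$.

**Lemma 1.** *For any mode system:*

*(i) If $\mu_*>D\ge\max_kd_k$, then $\omega(\{\mu_*\})\ge\mu_*-D$.*

*(ii) There is a positive measure $q$ on $[0,\mu_*]$, of mass $(\sum p_k)(\sum\nu_k)$, such that $B_j=\sum_kp_kd_k^j+\int j\mu^{j-1}dq$.*

*(iii) Let $\chi(\mu)=c_0+c\mu$ with $c_0,c\ge0$. If a second system has triples $(p_k,d_k',c\nu_k)$ with $d_k'\le\chi(d_k)$, then*
$$B_j'\le\sum_kp_k\chi(d_k)^j+\int jc\,\chi(\mu)^{j-1}dq,\qquad u_j'\le c\int\chi(\mu)^{j-1}d\omega .$$

*Proof.* (i) The top eigenvector can be scaled to $f_k=a_k/(\mu_*-d_k)$, with $\mathbf a\cdot\mathbf f=1$. Then $|\mathbf f|^2\le1/(\mu_*-D)$ and $\omega(\{\mu_*\})=1/|\mathbf f|^2$.

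(ii) By (5), $B_j=\sum_kp_k\big(d_k^j+\int\sum_{i=1}^j\mu^{i-1}d_k^{j-i}\,d\omega\big)$. The inner sum is the average of the derivative of $z^j$ over the interval between $d_k$ and $\mu$. Let $q$ be the corresponding mixture of uniform distributions.

(iii) We have $\mathbf M'\le\chi(\mathbf M)$ entrywise. By linearity, every polynomial $\phi$ satisfies $\mathbf 1^\top\phi(\mathbf M)\mathbf p=\sum p_k\phi(d_k)+\int\phi'\,dq$ and $\mathbf 1^\top\phi(\mathbf M)\boldsymbol\nu=\int\phi\,d\omega$. Apply this to powers of $\chi$. ∎

### B.2 Reductions

Rescale the labels so that $B_0=\sum p_k=1$. Each column sum of $\mathbf M$ is at least $(1-x_k)^2+2x_k^2/m\ge2/(m+2)$. This proves $\ell\le\log(1+m/2)$.

If $B_t\ge1$, the choice $\gamma=0$ gives $G_t\le1$. Otherwise $\eta>0$ and $B_t=\rho^t$, where in this appendix $\rho=e^{-\ell}<1$. Since $B_{j+1}\ge B_j\sum\nu_k$, we have
$$\sum_k\nu_k\le\rho,\qquad x_k\le\sqrt{m\rho}.\tag{6}$$
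In particular $\omega$ and $q$ have mass at most one.

From now on replace $d_k$ by $\min(d_k,1)$. This can only lower $B_t$ and $W_t$. By (5),
$$\sum_k\big(p_kd_k^t+\nu_kd_k^{t-1}\big)\le\sum_kp_kd_k^t+u_t\le B_t\le\rho^t.\tag{7}$$

Primes refer to single-sample SGD with learning rate $\theta\eta$, run for $n=tm$ steps. Write $r=m\theta$ and $c=m\theta^2=r^2/m$. Then
$$\nu_k'=c\nu_k,\qquad d_k'=1-2\theta x_k(1-\theta x_k).$$
It suffices to bound $B_n'/\rho^t$ and $W_n'/W_t$. The scalar case of (2), with $\kappa=m$, shows that
$$d_k'\le\chi_s(d_k)\qquad\text{if }\theta=\theta_s\text{ and }d_k<1.\tag{8}$$

### B.3 Separating Fast and Slow Modes

Partition the modes into sets $F$ and $S$. A label $F$ or $S$ on a quantity refers to the system containing only those modes. By (5), in both the primed and the unprimed system,
$$R=R_F\sum_{i\ge0}(U_SR_F)^i,\qquad VR=(V_F+V_S)R_F\sum_{i\ge0}(U_SR_F)^i.\tag{9}$$
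In particular,
$$W_t\ge W_t^F+Z,\qquad Z:=\sum_{k\in S}\nu_k\sum_{j=0}^{t-1}d_k^j.\tag{10}$$
For $0<d\le1$, define
$$\Phi(d)=c\sum_{j=1}^nB_{j-1}^{\prime F}\,d^{-j/m},\qquad\Psi(d)=\sum_{j=1}^nu_j^{\prime F}\,d^{-j/m}.$$

**Lemma 2.** *Let $0<d_0\le 1$, and suppose $d_k\ge d_0$ and $d_k'\le d_k^{1/m}$ for all $k\in S$. Suppose also that*
$$\xi:=\frac{r^2t}{d_0}\,\big(1+\Psi(d_0)\big)\sum_{k\in S}(p_k+\nu_k)<1 .$$
*Then*
$$B_n'\le B_n^{\prime F}+\frac1{(1-\xi)^2}\sum_{k\in S}d_k^t\big[p_k+\nu_k(\Phi(d_k)+\xi)\big]\big[1+\Psi(d_k)\big],$$
$$W_n'\le\frac{\Psi(1)+r^2Z}{(1-\xi)^2}.$$

*Proof.* In the primed version of (9), expand $V_S'$ and each $U_S'$ over their modes. Apart from $V_F'R_F'$, each term contains at least one slow mode. Mark an occurrence whose $d_k$ is largest.

If $Q$ has nonnegative coefficients, the coefficient of $z^n$ in $Q(z)/(1-d_k'z)$ is at most $d_k^t\,Q_{\le n}(d_k^{-1/m})$, where $Q_{\le n}$ is the truncation at degree $n$. For an upper bound we may truncate each factor of $Q$ separately.

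An unmarked mode $k'$ has $d'_{k'}\le d_k^{1/m}$, so its truncated factor $z/(1-d'_{k'}z)$ is at most $n/d_0$. As $cn=r^2t$, each unmarked factor $U_S'R_F'$ contributes at most $\xi$ after summing over the admissible $k'$. There are two cases.

- The mark is in $V_S'$. The total is at most $d_k^tp_k(1+\Psi(d_k))\sum_{i\ge0}\xi^i$.
- The mark is in one of $i$ factors $U_S'$. Attach that factor's $cz$ to $(V_F'+V_S')R_F'$, which then contributes at most $\Phi(d_k)+\xi$. The total is at most $d_k^t\nu_k(\Phi(d_k)+\xi)(1+\Psi(d_k))\sum_{i\ge1}i\xi^{i-1}$.

Summing over $k$ proves the first bound.

For the second, put $\tau=c\sum_S\nu_k\sum_{j=0}^{n-1}d_k^{j/m}$. Then $\tau\le r^2Z$ and $\tau(1+\Psi(1))\le\xi$. Evaluating the truncated factors of (9) at $z=1$ gives
$$W_n'\le\frac{1+\Psi(1)}{1-\tau(1+\Psi(1))}-1\le\frac{(1+\xi)\Psi(1)+\tau}{1-\xi}.\qquad∎$$

We now choose a large absolute constant $\ell_0$, and after it a large absolute constant $t_0$. There are four cases.

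### B.4 Fast Decay: $\ell\ge\ell_0$

Take $r=\ell/2+2$, $S=\{k:x_k<1-1/\ell\}$ and $d_0=\ell^{-2}$. By (6), $\theta x_k\le r\sqrt\rho$, which is exponentially small in $\ell$.

For $k\in S$, convexity gives $-\log(1-x_k)\le2x_k\log\ell$. Therefore
$$(d_k')^m\le e^{-\ell x_k}\le(1-x_k)^2\le d_k,$$
and $d_k\ge d_0$. By (7), $\sum_S(p_k+\nu_k)\le(\ell^2\rho)^t$.

Each column sum of the primed fast system is at most
$$1-\frac{2r}m\Big(1-\frac1\ell\Big)(1-r\sqrt\rho)+\frac{r^2\rho}m\le1-\frac\ell m .$$
Writing $\nu_F=\sum_F\nu_k$, we get $B_j^{\prime F}\le(1-\ell/m)^j$ and $u_j^{\prime F}\le c\nu_F(1-\ell/m)^{j-1}$. In particular $B_n^{\prime F}\le\rho^t$.

On $[d_0,1]$ we have $\ell+\log d\ge\ell d$, by concavity and a check of the endpoints. Summing geometric series and using $d^{1/m}\ge1+m^{-1}\log d$,
$$\Phi(d)\le\frac{r^2}{\ell+\log d}\le\frac{r^2}{\ell d},\qquad\Psi(d)\le\frac{\nu_Fr^2}{\ell d}\le\ell^3\rho .$$
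Hence $\xi\le2\ell^4t(\ell^2\rho)^t\le2\ell^6\rho$. Lemma 2 and (7) give
$$B_n'\le\rho^t+(1+K\ell^6\rho)\frac{r^2}\ell\sum_{k\in S}\big(p_kd_k^t+\nu_kd_k^{t-1}\big)\le\Big(\frac\ell4+K\Big)\rho^t .$$
Since $\nu_F\le W_t^F$, Lemma 2 and (10) also give
$$W_n'\le(1-\xi)^{-2}r^2W_t\le(\ell/2+K)^2W_t .$$

### B.5 Slow Decay: $t\ge t_0$ and $\ell t\le56\log t$

Take $\theta=1/m$ and $\chi(\mu)=\chi_1(\mu)=1-(1-\mu)/m$. By (6), $d_k'\le1=\chi(1)$. Together with (8), this shows that Lemma 1(iii) applies to the whole system.

Put $h=59\,t^{-1}\log t$. If $\mu_*>1$, then Lemma 1(i) and (7) give $(\mu_*-1)\mu_*^{t-1}\le1$. Hence $\mu_*\le1+h$.

For $|\mu-1|\le h$ we have $\chi(\mu)^m\le e^{\mu-1}\le\mu e^{h^2}$ and $\chi(\mu)\ge\min(\mu,1)$. Setting $g=(1+h)e^{th^2}$, it follows that
$$\chi(\mu)^n\le g\mu^t,\qquad nc\,\chi(\mu)^{n-1}\le g\,t\mu^{t-1}.\tag{11}$$
For $\mu\le1-h$ we have $\chi(\mu)^{n-1}\le2e^{-ht}\le2t^{-3}\rho^t$. Since $nc=t$, Lemma 1 yields
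$$B_n'\le gB_t+4t^{-2}\rho^t .$$

For the label noise,
$$W_n'\le\int\frac{1-\chi(\mu)^n}{1-\mu}\,d\omega,\qquad W_t=\int\frac{1-\mu^t}{1-\mu}\,d\omega .$$
When $\mu\le1$, Bernoulli's inequality gives $\chi(\mu)^m\ge\mu$, so the first integrand is at most the second. When $\mu>1$, integrating the second bound in (11) from $1$ to $\mu$ shows that it is at most $g$ times the second.

Both $B_n'/\rho^t$ and $W_n'/W_t$ are therefore at most $1+Kt^{-1}\log^2t$.

### B.6 Intermediate Decay: $t\ge t_0$ and $56\,t^{-1}\log t<\ell<\ell_0$

Set
$$\varepsilon=\ell/7,\qquad s=e^{-4\varepsilon},\qquad d_0=e^{-5\varepsilon},\qquad\mu_0=e^{-6\varepsilon},\qquad\zeta=e^{-\varepsilon t}\le t^{-8}.$$
Thus $s^2<\rho<\mu_0<d_0<s$. These numbers are bounded below by an absolute constant, and consecutive ones differ by at least $\ell/K\ge1/(Kt)$.

Take $\theta=\theta_s$, $\chi=\chi_s$ and $S=\{k:d_k>d_0\}$. Then $1\le r^2\le s^{-2}\le1+K\ell$. In this subsection $\omega$ and $q$ are the measures of the unprimed fast system. Lemma 1(iii) applies to that system by (8).

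**Step 1: there is little mass above $\mu_0$.** By (7), each of
$$\sum_{d_k>\mu_0}(p_k+\nu_k),\qquad\omega\big((\mu_0,\infty)\big),\qquad q\big((\mu_0,\infty)\big)$$
is at most $(\rho/\mu_0)^t=\zeta$. Lemma 1(i) then shows that the top eigenvalue of the fast system is at most $d_0+\zeta\le s$.

**Step 2: slow modes satisfy $d_k'\le d_k^{1/m}$.** For $k\in S$ we have $(\theta x_k)^2=c\nu_k\le K\zeta\le1/4$. The claim is then clear if $d_k=1$. If $d_k\le s$, it follows from (8) and (3).

If $s<d_k<1$, then $\theta_{d_k}\le\theta_s$. The function $1-2z(1-z)$ decreases on $[0,1/2]$, so $d_k'$ is at most its value at $\theta=\theta_{d_k}$. By (8) and (3), that value is at most $\chi_{d_k}(d_k)\le d_k^{1/m}$.

**Step 3: the fast loss.** On $[s^2,s]$, (3) gives $\chi(\mu)^n\le\mu^t$ and $nc\,\chi(\mu)^{n-1}\le r^2t\mu^{t-1}$. Below $s^2$ we have $\chi(\mu)^{n-1}\le s^{2(t-1)}\le K\zeta\rho^t$. By Lemma 1,
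$$B_n^{\prime F}\le r^2B_t^F+Kt\zeta\rho^t.\tag{12}$$

**Step 4: the sums $\Phi$ and $\Psi$.** Fix $d\in[d_0,1]$. For $\mu\le\mu_0$, (4) gives
$$c\sum_{j\ge1}\chi(\mu)^{j-1}d^{-j/m}=\frac1{E(d)-\mu}\le\Big(1+\frac{(1-s)^2}{d_0-\mu_0}\Big)\frac1{d-\mu}\le\frac{1+K\ell}{d-\mu}.\tag{13}$$
The series which multiplies $dq$ in the bound for $\Phi$ is the derivative of this series in $\mu$. It equals $(E(d)-\mu)^{-2}$.

For $\mu_0<\mu\le d_0+\zeta$ and $j\le n$, (3) gives $\chi(\mu)^jd^{-j/m}\le(1+K\zeta)^t\le2$. The two series, truncated at $n$, are then at most $Kt^2$, and the mass in this range is at most $\zeta$. Lemma 1(iii) therefore gives
$$\Psi(d)\le(1+K\ell)\int_{[0,\mu_0]}\frac{d\omega}{d-\mu}+Kt^2\zeta,$$
$$\Phi(d)\le(1+K\ell)\Big[\sum_{d_k\le\mu_0}\frac{p_k}{d-d_k}+\int_{[0,\mu_0]}\frac{dq}{(d-\mu)^2}\Big]+Kt^2\zeta .$$
In particular $\Psi(d)\le Kt$ and $\xi\le Kt^2\zeta$.

Now expand the fractions in powers of $\mu/d$ or $d_k/d$, which are at most $e^{-\varepsilon}$. The terms containing $d^{-j}$ with $j>t/2$ sum to at most $Kt^2\zeta^{1/2}\le Kt^{-2}$. Define the minibatch quantities
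$$\Psi^\circ(d)=\sum_{1\le j\le t/2}u_j^Fd^{-j},\qquad\Phi^\circ(d)=\sum_{1\le j\le t/2}B_{j-1}^Fd^{-j}.$$
By Lemma 1(ii), we have shown that
$$\Psi\le(1+K\ell)\Psi^\circ+Kt^{-2},\qquad\Phi+\xi\le(1+K\ell)\Phi^\circ+Kt^{-2}.\tag{14}$$

**Step 5: comparison.** In the unprimed expansion (9), keep only $V_FR_F$, $V_SR_F$ and $V_FR_FU_SR_F$. This gives
$$B_t\ge B_t^F+\sum_{k\in S}d_k^t\big[p_k+\nu_k\Phi^\circ(d_k)\big]\big[1+\Psi^\circ(d_k)\big].$$
Combine this with Lemma 2, (12) and (14). Using $\Psi\le Kt$, $1/t\le\ell$ and (7), we obtain
$$B_n'\le(1+K\ell)B_t+Kt\zeta\rho^t+Kt^{-1}\sum_{k\in S}\nu_kd_k^t\le(1+K\ell)\rho^t .$$

For the label noise, compare $c\sum_{j<n}\chi(\mu)^j$ with $\sum_{j<t}\mu^j$. If $\mu\le\mu_0$, their ratio is at most $(1+K\ell)/(1-\zeta)$, by (13) at $d=1$. If $\mu_0<\mu\le s$, it is at most $r^2$, by (3). Hence $\Psi(1)\le(1+K\ell)W_t^F$. Lemma 2 and (10) give $W_n'\le(1+K\ell)W_t$.

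### B.7 Short Runs: $t<t_0$ and $\ell<\ell_0$

The choice $\gamma=0$ gives $G_t\le e^{\ell t}\le1+K\ell$.

The four cases are exhaustive. The last three give $G_t\le1+K(\ell+t^{-1}\log^2t)$ whenever $\ell<\ell_0$. Together with B.4, this proves (a), (b) and (c). ∎

## Appendix C: Proof of Theorem 2

The upper bounds follow from Theorem 1.

For the lower bounds, take one eigenvalue equal to $1$, carrying the whole target with $L_0=1$, and $M$ eigenvalues equal to $\sqrt{m\epsilon/M}$. For a fixed number of steps, the losses converge as $M\to\infty$, uniformly over learning rates in $[0,2]$. Outside $(0,2)$ the loss is at least one. It therefore suffices to work with the limit. There the bulk acts as one mode with $p=0$ and $d=1$. Its coupling is $\nu=\epsilon$ for batch size $m$ at $\eta=1$, and $\nu'=m\epsilon\gamma^2$ for batch size one at rate $\gamma$.

**Single samples.** Keep only the direct decay of the spike and the noise deposited directly in the bulk:
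$$L_n(\gamma,1)\ge(1-\gamma)^{2n}+m\epsilon\gamma^2\sum_{j=0}^{n-1}\big[(1-\gamma)^{2j}+\sigma^2\big].$$
Let $0<b<1$ and $\gamma_b=1-b^{1/(2n)}$. If $(1-\gamma)^{2n}\le b$, then $\gamma_b\le\gamma<2$ and $\gamma^2\sum_j(1-\gamma)^{2j}\ge\gamma(1-b)/2$. Hence
$$\inf_\gamma L_n(\gamma,1)\ge\min\Big\{b,\ m\epsilon\Big(\frac{(1-b)\gamma_b}2+n\sigma^2\gamma_b^2\Big)\Big\}.\tag{15}$$

**No label noise.** Take $t=m$ and $\epsilon=m(2/m)^m$. In the minibatch run with $\eta=1$, the spike and bulk losses obey
$$f_{j+1}=(2f_j+g_j)/m,\qquad g_{j+1}=g_j+\epsilon(f_j+g_j),\qquad f_0=1,\quad g_0=0 .$$
Since $g_j$ is nondecreasing, induction gives $f_j\le(2/m)^j+g_j/(m-2)$. Therefore $g_t\le\epsilon m/(m-2)+2\epsilon tg_t$, and so $L_t(1,m)\le(1+O(1/m))\epsilon$.

Apply (15) with $n=m^2$ and $b=m\epsilon$. Then $\gamma_b=(\log m+O(1))/(2m)$, which gives $G_t(1,m)\ge\frac14\log m-O(1)$.

**Label noise.** Take $t=1$ and $\epsilon=m^{-1}\log m$. Then
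$$L_1(1,m)=2/m+\epsilon+\sigma^2(1/m+\epsilon)\sim(1+\sigma^2)\epsilon .$$
Choose $\sigma^2=\log m$, $n=m$ and $b=m^{-1}\log^5m$. Now $\gamma_b\sim\log m/(2m)$, and (15) gives $G_1(1,m)\ge(\frac14-o(1))\log^2m$.

**Sample count.** Use the same $t=1$ example with $\sigma=0$ and $b=2\epsilon$, and take $M$ large enough for all $n\le m\log m$. By (15), reaching loss $(1+o(1))\epsilon$ with such an $n$ requires $\gamma_b\le(2+o(1))/m$. This means $n\ge(\frac14-o(1))\,m\log m$. ∎

## Appendix D: Proof of Theorem 3

The vector $(\mathbf w_j-\mathbf w^*,1)$ is multiplied at each step by $\mathbf I-\frac\eta m\sum_i\mathbf X_i$, where the $\mathbf X_i$ are independent copies of
$$\mathbf X=\begin{pmatrix}\boldsymbol\psi\boldsymbol\psi^\top&-y_\perp\boldsymbol\psi\\0&0\end{pmatrix}.$$
Put $\mathbf D=\mathbf I-\eta\langle\mathbf X\rangle$ and $\tilde{\mathbf X}=\mathbf X-\langle\mathbf X\rangle$. The second moment matrix of this vector evolves under
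$$\mathcal T_{\eta,m}(\mathbf C)=\mathbf D\mathbf C\mathbf D^\top+\frac{\eta^2}m\langle\tilde{\mathbf X}\mathbf C\tilde{\mathbf X}^\top\rangle .$$

Passing from $(\eta,m)$ to $(\theta_s\eta,m')$ replaces $\mathbf D$ by $\mathbf D_s$ and multiplies the noise term by $\kappa\theta_s^2$. So (2) gives
$$\mathcal T_{\theta_s\eta,m'}(\mathbf C)\preceq\chi_s(\mathcal T_{\eta,m})(\mathbf C)\qquad\text{for all }\mathbf C\succeq0 .$$
Both maps preserve the semidefinite order, so the inequality holds for their $n$-th powers. Taking the trace against $\operatorname{diag}(\boldsymbol\Sigma,0)$ proves (1).

For (a), suppose $s=\rho(\eta,m)\le1$, and let $\mu>s$. Then $L_j(\eta,m)\le A\mu^j$ for some finite $A$, and (1) gives $L_n(\theta_s\eta,m')\le A\chi_s(\mu)^n$. Let $\mu\downarrow s$ and then optimize over $\eta$:
$$\rho_{m'}\le\frac{\kappa\rho_m}{1+(\kappa-1)\rho_m}\le\rho_m^{1/\kappa}.$$
Both monotonicity statements follow.

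For (b), take $s=1$. The right side of (1) is then the average of $L_J(\eta,m)$ over $J\sim\mathrm{Bin}(n,1/\kappa)$. If $n$ is Poisson with mean $C/m'$, then $J$ is Poisson with mean $C/m$. Setting $\eta=m\gamma$ completes the proof. ∎

## Appendix E: Proof of Theorem 4

Let $\boldsymbol\psi=\mathbf e_1/\sqrt{1-q}$ with probability $1-q$, and $\boldsymbol\psi=\sqrt h\,\mathbf e_2$ with probability $q$. Choose the target so that the initial losses in the two coordinates are $1$ and $p$. Every minibatch covariance is diagonal, so
$$L_t(\eta,m)=\Big[(1-\eta)^2+\frac{\eta^2q}{m(1-q)}\Big]^t+p\Big[(1-\eta qh)^2+\frac{\eta^2h^2q(1-q)}m\Big]^t.\tag{16}$$
Write $n=tm$.

(a) Take $q=1/h$ and $p=h^{-t-1/2}$, and let $h\to\infty$. Then $\boldsymbol\Sigma=\mathbf I$, $L_0\to1$ and $L_t(1,m)\to0$. On the other hand,
$$L_n(\gamma,1)\ge(1-\gamma)^{2n}+h^{-t-1/2}(h-1)^n\gamma^{2n}.$$
Since $n\ge t+1$, the coefficient of $\gamma^{2n}$ diverges. The infimum of the right side over $\gamma$ therefore tends to one.

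(b) Take $q=1/(300m)$, $h=3m/2$ and $p=1000^{-t}$. At $\eta=1$, the first bracket in (16) is at most $1/1000$. The second is at most $(199/200)^2+3/400<1$. So the curve decreases geometrically, and $L_t(1,m)\le2p$.

If $\gamma\le3/(2m)$, then
$$L_n(\gamma,1)\ge\big(1-\tfrac3{2m}\big)^{2mt}\ge256^{-t}.$$
If $\gamma>3/(2m)$, the second bracket for batch size one equals $1-q+q(1-\gamma h)^2\ge1+q/2$. Hence
$$L_n(\gamma,1)\ge p(1+q/2)^{mt}\ge p\,(601/600)^t .$$
In both cases $L_n(\gamma,1)\ge p\,(601/600)^t$, which proves the claim. ∎
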